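# The Shape of Strict Minimum Message Length Partitions for the Binomial Distribution

Claude

*Autonomous unpublished manuscript*

**Strict Minimum Message Length (SMML) inference for $N$ Bernoulli trials divides the possible numbers of successes into intervals. Farr and Wallace computed these partitions for small $N$ and found them irregular. We ask whether they settle down as $N$ grows. For the uniform prior and all sufficiently large $N$, every SMML partition begins with parts of sizes exactly $1,7,13,19,\ldots$, cut at the octagonal numbers, and this progression lasts for $\Theta(N^{1/3})$ parts. Any fixed number of these parts eventually appears under every positive, twice continuously differentiable prior density on $[0,1]$. For the uniform prior we also show that the number of parts decreases only finitely often and is eventually within $3/4$ of $\pi\sqrt{N/12}+2/3$, that the sizes are always unimodal, and that an SMML partition can be found in $O(N)$ real number operations.**

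## 1. INTRODUCTION

Our subject is the exact form of the optimal two-part code for a binomial observation.

In Strict Minimum Message Length (SMML) inference [1, 2, 3], the possible data are divided into parts and each part is given one estimate. A message names the estimate and then encodes the data with its help. The partition is chosen to make the expected length of this message as small as possible.

Farr and Wallace [4] proved that finding the partition is NP-hard in general. For $N$ Bernoulli trials they gave a dynamic programming algorithm using $O(N^2)$ operations, and they tabulated its output for the uniform prior and $N\le30$ (see also [5]). The sizes of the parts were unimodal in all these cases, but little else was regular. The partition starts $0..0,\,1..6$ for $N=22$, starts $0..3,\,4..11$ for $N=23$, and starts $0..0,\,1..5$ for $N=30$. The number of parts falls at $N=7,14,23,109$ and $135$, for no evident reason.

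Does the partition converge? In other words, if three successes are seen in a very large number $N$ of trials, is there a definite SMML estimate of $Np$? The partition is a global optimum, so its first few parts might be rearranged for ever to suit the requirements of distant ones.

We find that it does converge, and that the limit has a closed form. Its parts are

$$0..0,\quad 1..7,\quad 8..20,\quad 21..39,\quad 40..64,\quad\ldots$$

Part $j$ starts at the octagonal number $j(3j-2)$, has size $6j+1$, and gives the estimate $j(3j+1)$ for $Np$. Three successes therefore give the estimate $4$. The part $1..7$ occurs nowhere in the table of [4]. The limit is the same for every positive, twice continuously differentiable prior density on $[0,1]$.

For the uniform prior we obtain more. The agreement with the limit is exact for $\Theta(N^{1/3})$ parts. The falls in the number of parts eventually stop, and that number is within $3/4$ of $\pi\sqrt{N/12}+2/3$ for all large $N$. We find the next term in the expansion of the message length. For every $N$ the sizes are unimodal and lie within a constant of an explicit ideal size, which gives an exact linear time algorithm. Our thresholds for 'large $N$' are not explicit, and are probably very large.

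Earlier descriptions of the partition are approximate or local. The ideal size $(12Np(1-p))^{1/2}$, and the excess of about $\frac12\ln(\pi e/6)$ over the entropy of the data, come from the approximations of [2, 4]. The same constant is classical in entropy-constrained quantization [9], where the continuous uniform source has been solved exactly for difference distortion measures [10]. Dowty [6, 7] found necessary conditions on SMML boundaries for continuous data. Makalic and Schmidt [8] describe the parts asymptotically as weighted Voronoi cells. They work away from the boundary of the parameter space and assume that the parts have the expected scale. Our results depend on that boundary and on the fact that sizes are integers, and we assume nothing about the optimum.

After some preliminaries in the next section, we solve the limiting Poisson problem (Section 3). We then treat the interior of the binomial partition (Section 4), its ends (Section 5) and its number of parts (Section 6).

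## 2. SMML INFERENCE

We follow the notation of [4], but use natural logarithms. The data space is the integer interval $0..N$, the likelihood is $f(x|p)=\binom Nxp^x(1-p)^{N-x}$, and a prior density $h$ gives the marginal $r(x)=\int_0^1f(x|p)h(p)\,dp$.

A part $Y$ has probability $q=\sum_{x\in Y}r(x)$. Its best estimate is $m/N$, where $m$ is the $r$-weighted mean of $Y$. Its *contribution* to the expected message length is then

$$-\sum_{x\in Y}r(x)\ln\big(q\,f(x|m/N)\big).$$

An *SMML partition* minimizes the total contribution. Its parts are intervals [4], so all our partitions will be into intervals.

We write $w$ for the size of an interval and $\mu$ for its midpoint. Put

$$g(x)=x\ln x-x,\qquad v(x)=x(N-x)/N,\qquad \sigma(x)=\sqrt{12v(x)},$$

with $g(0)=0$. The ideal size of an interval is $\sigma=\sigma(\mu)$, and its *deviation* is $\delta=w-\sigma$. We write $A\ll B$ for $A=O(B)$, and $A\asymp B$ when also $B\ll A$.

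The prior is uniform except in Lemma 2 and Theorem 14. Then $r=1/(N+1)$, and the mirror image of an SMML partition is another one. Apart from terms whose sum is the same for all partitions, $N+1$ times the contribution of an interval is

$$-w\big(\ln w+g(\mu)+g(N-\mu)\big).\tag{1}$$

**THEOREM 1.** *For the uniform prior and every $N$, the sizes of the parts of any SMML partition form a unimodal sequence.*

*Proof.* Take adjacent parts of sizes $w$ (on the left) and $w'$, whose union has midpoint $m$. Put $G(x)=g(x)+g(N-x)$. Exchanging the two sizes changes the sum of (1) by $ww'(\Delta(w)-\Delta(w'))$, where $\Delta(t)$ is the average of $G'$ over $[m-t/2,m+t/2]$. Now

$$G'(m+y)+G'(m-y)=\ln\frac{m^2-y^2}{(N-m)^2-y^2},$$

which is strictly decreasing in $y>0$ when $m<N/2$. In that case $\Delta$ is strictly decreasing, and optimality gives $w\le w'$. By symmetry, $w\ge w'$ when $m>N/2$. □

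We will also need partitions of $a_0..N$, where $a_0\ge0$ is a fixed integer. Implied constants may depend on $a_0$.

**LEMMA 2.** *Suppose the ratios $r(x)/r(x')$ are bounded. In a partition of $a_0..N$ with least total contribution, every part other than $\{0\}$ and $\{N\}$ has $w\asymp\sigma$.*

*Proof.* Using the estimate $z/N$ in place of $m/N$ adds $q\,\mathrm{KL}(m,z)$ to a contribution, where

$$\mathrm{KL}(y,z)=\int_z^y\frac{y-t}{v(t)}\,dt\le\frac{(y-z)^2}{v(z)}.$$

By concavity, $v\le2v(\mu)$ throughout a part, and $v(m)\asymp v(\mu)$.

Splitting a part with $w\ge2$ in half adds at most $q\ln2$ to the expected length of the first portion of the message, and saves $\gg qw^2/v(\mu)$ in the second. Hence $w^2\ll v(\mu)$. This bound is trivial for singletons other than $\{0\}$ and $\{N\}$.

Now take adjacent parts with probabilities $q\le q'$. If the second is $\{0\}$ or $\{N\}$, the first has bounded $\sigma$ and there is nothing more to prove. Otherwise, merging them under the estimate $m'/N$ saves at least $q\ln(1+q'/q)$ and adds at most $q(m-m')^2/v(m')$. Thus

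$$\ln2\le\ln(1+q'/q)\ll w'^2/v(\mu')\ll1.$$

It follows that $w\asymp w'\asymp\sigma(\mu')$ and $v(\mu)\le v(\mu')+O(w')\ll w^2$. □

## 3. THE POISSON CASE

Near $0$, the binomial problem resembles that of a Poisson observation with a flat prior on its mean. Here $r=1$, and an interval contributes $\sum_x\ln x!-wg(\mu)-w\ln w$.

We use the familiar device of changing the edge lengths in a shortest path problem by a potential. For $t>0$ put

$$P(t)=\Big(\frac{t^2+t}2+\frac1{10}\Big)\ln t-\frac{3t^2}4+\Big(\frac{\ln12}2-1\Big)t,$$

so that $P'(t)=g(t)+\frac12\ln(12t/e)+1/(10t)$. Set $P(-\frac12)=P(\frac12)$. The *Poisson cost* of $Y=a..b$ is

$$c_\infty(Y)=P(b+\tfrac12)-P(a-\tfrac12)-wg(\mu)-w\ln w.\tag{2}$$

Costs rank the partitions of a given interval in the same order as contributions do.

Let $O_j$ be the interval of size $6j+1$ starting at $j(3j-2)$. Its midpoint is $j(3j+1)$, and $O_0,O_1,\ldots$ partition the non-negative integers. Put $E_j=\sum_{l\ge j}c_\infty(O_l)$.

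**LEMMA 3.** *Every interval has $c_\infty\ge0$, and $E_j\le0.021/j^2$ for $j\ge1$. If $Y\ne O_j$ starts at the same point as $O_j$, then*

$$c_\infty(Y)\ge E_j+\frac1{100(j+1)}.$$

*Proof.* First let $a\ge1$. Put $u=w^2/(12\mu)$, $z=w/(2\mu)<1$ and $\phi(u)=\frac12(u-1-\ln u)$. Expanding $P'$ about $\mu$ and integrating gives

$$\frac{c_\infty(Y)}w=\phi(u)+\sum_{k\ge1}A_kz^{2k},\tag{3}$$

$$A_k=\frac{3u}{(2k+1)(2k+2)(2k+3)}-\frac1{4k(2k+1)}+\frac1{30(2k-1)u}.$$

For $k\ge2$ we have $32k^2(2k+1)>5(2k-1)(2k+2)(2k+3)$. The inequality of arithmetic and geometric means, applied to the outer terms of $A_k$, therefore gives $A_k>0$. It also gives $A_2>0.00019$. Since $z^2=3u/\mu$, the remaining term is

$$A_1z^2=\frac{(u-1)(3u-2)}{20\mu}.$$

Consider the integer $D=w^2-12\mu=(w-3)^2-3-12a$. If $D\ge0$, every term of (3) is non-negative. If $D<0$, then $\phi(u)\ge(1-u)^2/4$, and so

$$\frac{c_\infty(Y)}w\ge\Big(\frac14-\frac3{5|D|}\Big)(1-u)^2+A_2z^4.\tag{4}$$

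This is positive for $D\le-3$. The value $D=-1$ is impossible modulo $12$. If $D=-2$, then $w\ge8$ and $u\ge32/33$. The first term of (4) is then $-1/(720\mu^2)$ and the second exceeds $0.0016/\mu^2$. Thus $c_\infty>0$ whenever $a\ge1$.

Direct evaluation of (2) gives Table 1.

**TABLE 1.** Poisson costs, to three decimal places.

| $w$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $c_\infty(0..w-1)$ | 0 | 0.179 | 0.119 | 0.069 | 0.084 | 0.189 | 0.404 |
| $c_\infty(1..w)$ | 0.872 | 0.812 | 0.593 | 0.354 | 0.158 | 0.038 | 0.015 |

We have $-wg(\mu)=\min_{y>0}(wy-S\ln y)$, where $S>0$ is the sum of the members of the interval. Removing $0$ does not change $S$, so for $w\ge7$,

$$c_\infty(0..w-1)\ge c_\infty(1..w-1)+\frac{w-1}2-\ln w-1>0.05.$$

This completes the proof that $c_\infty\ge0$.

Each $O_j$ has $D=1$. For $j\ge2$ it has $1<u\le169/168$ and $z\le13/28$. Hence $\phi(u)\le1/(576\mu^2)$, $A_1z^2\le0.0043/\mu^2$, $A_2\le0.0005$, and $A_k\le1/150$ for $k\ge3$. Summing (3) gives

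$$c_\infty(O_j)\le0.03w/\mu^2\le0.02/j^3.$$

So $E_j\le0.02/j^2$ for $j\ge2$, and $E_0=E_1<0.021$.

Finally, let $Y\neq O_j$ start at $j(3j-2)$, with $j\ge1$. Note that $u$ increases with $w$.

- If $w\ge6j+2$, then $c_\infty\ge w\phi(u)$, which is least at $w=6j+2$. There $D=12j-2$, and $\phi(u)\ge(1-1/u)^2/4$ gives $c_\infty\ge(12j-2)^2/(4(6j+2)^3)>0.04/j$.
- If $j\ge2$ and $3j\le w\le6j$, then $D\le-6$ and $1-u\ge(12j-6)/(36j^2+12j-6)\ge3/(14j)$. By (4), $c_\infty\ge0.15w(1-u)^2>0.02/j$.
- If $j\ge2$ and $w<3j$, then $D\le-6$ and $u\le3/8$, so $c_\infty>0.05$.

For $j\ge2$ we have $0.02/j\ge E_j+0.01/j$, as required. The remaining cases, with $j\le1$, follow from Table 1 and the bound for $0..w-1$. □

A partition that first departs from the octagonal sequence at part $j$ thus has Poisson cost at least $E_0+1/(100(j+1))$. In particular we have the following.

**THEOREM 4.** *For Poisson data with a flat prior, and every $j$, the intervals $O_0,\ldots,O_j$ form the unique partition of their union into intervals with least total contribution.*

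Theorem 4 does not yet say anything about the binomial partition, which need not have a boundary at any particular octagonal number.

## 4. THE BINOMIAL CASE

Write $N-Y$ for the mirror image of $Y$. Define the *cost* of $Y$ by

$$c_N(Y)=c_\infty(Y)+c_\infty(N-Y)+w\ln w-\frac w2\ln\frac{12N}e-\frac w{20N}.$$

Put $\kappa=\frac12\ln(\pi e/6)$. Then

$$-\sum_{x\in Y}\ln\big(wf(x|\mu/N)\big)=c_N(Y)+\sum_{x\in Y}n(x),\tag{5}$$

where $n$ does not depend on $Y$. By Stirling's formula,

$$n(x)=\kappa-\frac7{120}\Big(\frac1{x+1}+\frac1{N-x+1}\Big)+O\Big(\frac1N+\frac1{(x+1)^2}+\frac1{(N-x+1)^2}\Big).\tag{6}$$

Let $F(a_0)$ be the least total cost of a partition of $a_0..N$, and call a partition attaining it *optimal*. The SMML partitions are the optimal partitions with $a_0=0$.

We need two expansions. If $w\asymp\sigma$, apply (3) to $Y$ and to $N-Y$. With $u=w^2/\sigma^2$ and $v=v(\mu)$, this gives

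$$c_N=w\phi(u)+w(u-1)\Big(\frac{3u-2}{20v}-\frac{9u-1}{20N}\Big)+O(\sigma^{-3}).$$

(The formula holds trivially when $\sigma\asymp1$.) Consequently

$$\delta^2/\sigma\ll c_N+C\sigma^{-3}\ll\delta^2/\sigma+\sigma^{-3}\tag{7}$$

for a suitable constant $C$, and

$$c_N=\frac{\delta^2}\sigma+\frac{10\delta^3+18\delta}{15\sigma^2}-\frac{4\delta}{5N}+O\Big(\frac{1+\delta^4}{\sigma^3}\Big).\tag{8}$$

If $\mu\le3N/4$ and $w\ll\sqrt N$, apply (3) to $N-Y$ alone. This gives

$$c_N(Y)=c_\infty(Y)+\frac w2\ln\Big(1-\frac\mu N\Big)+\frac{w^3}{24(N-\mu)}+O\Big(\frac wN\Big).\tag{9}$$

The series for the error term shows that its derivative with respect to $N$ is $O(w/N^2)$.

It is useful to measure position in ideal parts. Put

$$\tau(x)=\int_0^x\frac{dt}{\sigma(t)},\qquad T=\tau(N)=\pi\sqrt{N/12}.$$

Then $\sigma=\sqrt{3N}\sin(\pi\tau/T)$. We regard $a..b$ as lying between the *cuts* $a-\frac12$ and $b+\frac12$.

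Let $Y_0,\ldots,Y_{\nu-1}$ be an optimal partition, and use the subscript $j$ for quantities belonging to $Y_j$. By Lemma 2, the end parts have bounded size and every other part has $\tau$-length $\asymp1$. Thus $\sigma_j\asymp\min(j,\nu-1-j)$ for $0<j<\nu-1$.

Put $\beta=6(1-2\mu/N)$, so that $\sigma'(\mu)=\beta/\sigma$. Suppose $\sigma$ is large and $\delta^2\ll\sigma$. By (8), changing the size of an interval by $\pm1$ at one end changes its cost by

$$\frac{1\pm2\delta}\sigma+O\Big(\frac{1+\delta^2}{\sigma^2}\Big),\tag{10}$$

and translating it by $\pm1$ changes its cost by

$$\mp\frac{2\beta\delta}{\sigma^2}+O\Big(\frac{1+\delta^4}{\sigma^3}\Big).\tag{11}$$

A *transfer* enlarges one part by one, shrinks another by one, and translates the parts between them.

**THEOREM 5.** *Every part of an optimal partition has $\delta=O(1)$. In particular, for the uniform prior and every $N$, each part of an SMML partition is within an absolute constant of its ideal size.*

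*Proof.* We may suppose that $S=\sigma_j$ is large. Take a run of $\asymp S$ consecutive parts, including $Y_j$, on which $\sigma\asymp S$. Divide their union into pieces of equal $\tau$-length $1+O(1/S)$, and round the cuts. The new parts have bounded deviations, so their total cost is $O(1)$.

By optimality and (7), $\sum\delta_l^2\ll S$ over the original run. Some part $Y_i$ of the run therefore has $\delta_i=O(1)$. If $i\neq j$, make the transfer between $Y_i$ and $Y_j$ that reduces $|\delta_j|$. Since $\sum|\delta_l|\ll S$ and $\sum\delta_l^4\ll S^2$, (10) and (11) show that the cost changes by $-2|\delta_j|/S+O(1/S)$. This cannot be negative. □

**COROLLARY 6.** *For the uniform prior, an SMML partition can be found in $O(N)$ real number operations.*

*Proof.* By Theorem 5, a part ending at $b$ has size $\sigma(b)+O(1)$. Run the dynamic programme of [4], trying only these $O(1)$ sizes for each $b$ and evaluating them by (1). □

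For any consecutive intervals with bounded deviations, Taylor expansion gives

$$\tau\text{-length of }Y_j=1+\frac{\delta_j}{\sigma_j}+O(\sigma_j^{-2}),\qquad\sigma_{j+1}-\sigma_j=\beta_j+O(\sigma_j^{-1}).\tag{12}$$

The next lemma says that each size is obtained by rounding $\sigma_j+\lambda_j$, where $\lambda_j$ is a slowly varying Lagrange multiplier.

**LEMMA 7.** *For an optimal partition there are bounded numbers $\lambda_j$, $0<j<\nu-1$, such that $\varepsilon_j=\delta_j-\lambda_j$ satisfies $|\varepsilon_j|\le\frac12+O(1/\sigma_j)$, and*

$$\frac{\lambda_{j+1}}{\sigma_{j+1}}=\frac{\lambda_j}{\sigma_j}-\frac{\beta_j\delta_j}{\sigma_j^2},\qquad\lambda_{j+1}-\lambda_j=-\frac{\beta_j\varepsilon_j}{\sigma_j}+O(\sigma_j^{-2}).\tag{13}$$

*Proof.* Put $S_j=\sum_{0<l<j}\beta_l\delta_l/\sigma_l^2$. If $\sigma_i$ and $\sigma_j$ are large, neither transfer between $Y_i$ and $Y_j$ reduces the cost. So (10) and (11) give

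$$\Big|\frac{\delta_i}{\sigma_i}+S_i-\frac{\delta_j}{\sigma_j}-S_j\Big|\le\frac1{2\sigma_i}+\frac1{2\sigma_j}+C(\sigma_i^{-2}+\sigma_j^{-2}).$$

Enlarging $C$ makes this true for all $i$ and $j$. The real intervals with centres $\delta_j/\sigma_j+S_j$ and radii $1/(2\sigma_j)+C\sigma_j^{-2}$ meet in pairs, so they have a common point $\Lambda$. Take $\lambda_j=\sigma_j(\Lambda-S_j)$. The second relation in (13) follows from the first and (12). □

We now show that, far enough from the ends, the rounding errors are uniformly distributed, whatever choices the optimum makes.

**LEMMA 8.** *Take consecutive intervals and bounded numbers $\lambda_j$ with $\lambda_{j+1}-\lambda_j\ll1/\sigma_j$. Suppose $\varepsilon_j=\delta_j-\lambda_j$ satisfies $|\varepsilon_j|\le\frac12+O(1/\sigma_j)$. Consider a block of $L\asymp(N\sigma)^{1/4}$ of the intervals, on which $\sigma_j\asymp\sigma\ge N^{1/3}$. The empirical distribution function of the $\varepsilon_j$ in the block is within $O(\eta)$ of the uniform one on $[-\frac12,\frac12]$, where $\eta=(N/\sigma^3)^{1/4}$.*

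*Proof.* We use two standard results. Van der Corput's estimate [11, Ch. 2] says that if $|\chi''|\asymp\zeta$ on $[0,L]$, then

$$\sum_{0\le l<L}e^{2\pi i\chi(l)}\ll L\zeta^{1/2}+\zeta^{-1/2}.$$

The Erdős–Turán inequality [12, Ch. 2] says that, for every positive integer $H$, the discrepancy modulo $1$ of the numbers $\chi(l)$ is

$$\ll\frac1H+\sum_{k\le H}\frac1{kL}\Big|\sum_le^{2\pi ik\chi(l)}\Big|.$$

With $H\asymp\zeta^{-1/3}$, they bound the discrepancy by $O(\zeta^{1/3}+\zeta^{-1/2}/L)$.

Let the block start at $j$, and take $\chi(l)=\lambda_j+\sqrt{3N}\sin\big(\pi(\tau(\mu_j)+l)/T\big)$. Here $\zeta=\sigma/N$, and the discrepancy is $O(\eta)$. By (12), $\sigma_{j+l}+\lambda_{j+l}=\chi(l)+O(L/\sigma)$, and $L/\sigma\asymp\eta$. Since $\varepsilon_{j+l}\equiv-(\sigma_{j+l}+\lambda_{j+l})$ modulo $1$, the result follows. □

Write $\eta_j=(N/\sigma_j^3)^{1/4}$. In sums with weights such as $1/\sigma_j$, which vary by a factor $1+O(\eta)$ within a block, we may therefore replace $\varepsilon_j$ by $O(\eta_j)$ and $\varepsilon_j^2$ by $\frac1{12}+O(\eta_j)$. Let $\lambda$ be the multiplier of the part containing $\lfloor N/2\rfloor$. Summing (13) block by block gives

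$$\lambda_j=\lambda+O(\eta_j)\qquad(\sigma_j\ge N^{1/3}).\tag{14}$$

Put $\ell=\ln N$ and $J=\lfloor N^{1/3}\ell^2\rfloor$. The first $J$ parts form the *head* of the partition, the last $J$ its *tail*, and the rest its *middle*. In the middle, $\eta_j\ll\ell^{-3/2}$.

For cuts $t<t'$ put $R(t,t')=\int_t^{t'}\sigma^{-2}\,dx$. If the middle has $M$ parts and lies between $t$ and $t'$, then $R=R(t,t')=\ell/18+O(\ln\ell)$. By (8), (12), (14) and Lemma 8,

$$\tau(t')-\tau(t)-M=\lambda R+O(\ell^{-3/2}),\qquad\text{cost of the middle}=\big(\lambda^2+\tfrac1{12}\big)R+O(\ell^{-3/2}).\tag{15}$$

**LEMMA 9.** *Let $t<t'$ be any cuts with $\sigma(t),\sigma(t')\gg J$ and $R=R(t,t')\gg\ell$. The integers between them have a partition with bounded deviations and cost at most*

$$\frac R{12}+\frac1{4R}+O(\ell^{-3/2}).$$

*Proof.* Write $\tau(t')-\tau(t)=M+\lambda^*R$, with $M$ an integer and $|\lambda^*R|\le\frac12$. Starting at $t$, lay down $M$ intervals, each with $|\delta-\lambda^*|\le\frac12+O(1/\sigma)$. This is possible because adding one to a size adds $1+O(1/\sigma)$ to the deviation.

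Lemma 8 applies with the constant multiplier $\lambda^*$, so the analogue of (15) holds. The intervals therefore have the stated cost, and they end at a distance $d\ll\sigma(t')\ell^{-3/2}$ from $t'$. Alter each of the last $d$ sizes by one so as to end at $t'$. Their deviations remain bounded, and the cost changes by $O(d/\sigma(t'))$. □

Comparing this with (15) yields

$$|\lambda|R\le\tfrac12+o(1),\qquad\text{so }\lambda\ll1/\ell.\tag{16}$$

It also allows us to replace the head. Let $\mathcal H$ be any partition of an initial segment of $0..N$ whose last cut has $\tau=J+o(J)$. Join it to the tail by Lemma 9. Since $R$ changes by $o(1)$,

$$F(0)\le F(a_0)-c_N(\text{head})+c_N(\mathcal H)+o(1).\tag{17}$$

Thus the middle can absorb a change of position at vanishing cost. This is why the ends are able to converge.

## 5. THE ENDS OF THE PARTITION

Near $0$ the ideal size grows by almost exactly $6$ from one part to the next. Because $6$ is an integer, we can add the same integer to a long run of sizes and scarcely change their deviations. We use this to graft the octagonal parts onto an optimal partition.

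**LEMMA 10.** *Every optimal partition of $a_0..N$ has $\sum_{j\le N^{1/3}}c_N(Y_j)=O(1)$. For each $\xi\in(0,1)$ there is $\gamma>0$ such that, for all large $N$, some $m\in[\gamma N^{1/3},\xi N^{1/3}]$ satisfies*

$$F(0)+\sum_{j\le m}c_\infty(Y_j)\le F(a_0)+E_0+O(\xi).$$

*Proof.* Let $m\le N^{1/3}$ be large. Choose $m'$ so that $d=6m'+1-w_m$ has $|d|\le3$. Let $\mathcal H$ consist of $O_0,\ldots,O_{m'}$, followed by intervals of sizes $w_j+d$ for $m<j<J$. Mark the new quantities with a tilde, giving $O_{m'}$ the index $m$. Then

$$\tilde\delta_m\ll\frac1m+\frac{m^3}N,\qquad\tilde\mu_j-\mu_j=\tilde\mu_m-\mu_m+d(j-m)=O(j).$$

From $\sigma^2=12\mu(1-\mu/N)$ and from (12), for $m\le j<J$,

$$\tilde\sigma_j-\sigma_j=\frac{6(\tilde\mu_j-\mu_j)}{\sigma_j}+O\Big(\frac1j+\frac{j^2}N\Big),\qquad\sigma_j=\sigma_m+6(j-m)+O\Big(\ln j+\frac{j^3}N\Big).$$

At $j=m$ we have $\tilde\sigma_m-\sigma_m=d+\delta_m-\tilde\delta_m$. Substituting gives

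$$\tilde\delta_j-\delta_j=d-(\tilde\sigma_j-\sigma_j)=(\tilde\delta_m-\delta_m)\frac{\sigma_m}{\sigma_j}+O\Big(\frac{\ln j}j+\frac{j^2}N\Big).$$

By (8), the total cost of the parts with $m<j<J$ changes by $O(|\delta_m|+m^3/N+(\ln m)/m)+o(1)$.

By (9), $c_N-c_\infty\ll w^2/N$ for an interval with bounded deviation and $\mu\ll N^{2/3}$. So $c_N$ and $c_\infty$ differ by $O(m^3/N)$ in total over $Y_0,\ldots,Y_m$, and likewise over $O_0,\ldots,O_{m'}$. Now (17) gives

$$F(0)+\sum_{j\le m}c_\infty(Y_j)\le F(a_0)+E_0+O\Big(|\delta_m|+\frac{m^3}N+\frac{\ln m}m\Big)+o(1).\tag{18}$$

Deleting the numbers below $a_0$ from an SMML partition shows that $F(a_0)\le F(0)+O(1)$. Taking $m=\lfloor N^{1/3}\rfloor$ in (18) therefore proves the first claim.

By (7), it follows that $\sum_{0<j\le N^{1/3}}\delta_j^2/j=O(1)$. If $\ln(\xi/\gamma)$ is a large enough multiple of $\xi^{-2}$, some $m$ in the stated range must have $|\delta_m|\le\xi$. Use this $m$ in (18). □

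**LEMMA 11.** *Fix $k$. Consider a sequence of partitions of $0..N$, with $N\to\infty$, whose cost is $F(0)+o(1)$ and whose first $k+1$ parts have bounded size. For large $N$ these parts are $O_0,\ldots,O_k$.*

*Proof.* Since $c_\infty\ge0$ and $\xi$ is arbitrary, Lemma 10 gives $F(a)\ge F(0)-E_0-o(1)$ for each fixed $a$. Suppose the first $k+1$ parts cover $0..a-1$ and are not as claimed. By Lemma 3 and (9), the whole partition costs at least

$$E_0+\frac1{100(k+1)}+F(a)-o(1)\ge F(0)+\frac1{100(k+1)}-o(1),$$

which is a contradiction. □

**THEOREM 12.** *There is $\gamma_0>0$ such that, for the uniform prior and all sufficiently large $N$, every SMML partition has $Y_j=O_j$ and $Y_{\nu-1-j}=N-O_j$ for $0\le j\le\gamma_0N^{1/3}$.*

*Proof.* Let $k$ be a large constant, and take $m$ from Lemma 10 with $a_0=0$ and $\xi=k^{-2}$. By Lemma 11, $Y_j=O_j$ for $j\le k$. The parts $Y_{k+1},\ldots,Y_m$ therefore cost at most $E_{k+1}+O(\xi)=O(k^{-2})$. By (7),

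$$\sum_{k<j\le m}\delta_j^2/\sigma_j\ll k^{-2}.$$

For $k<j\le m/k$, the first relation in (13) and the Cauchy–Schwarz inequality give

$$|\lambda_j|\le\sigma_j\Big(\frac{|\lambda_m|}{\sigma_m}+6\sum_{j\le l<m}\frac{|\delta_l|}{\sigma_l^2}\Big)\ll\frac1k.$$

Hence $|\delta_j|\le\frac12+O(1/k)$.

We now use induction on $j$ in this range. If $Y_{j-1}=O_{j-1}$, then $Y_j$ starts at $j(3j-2)$, and so

$$\delta_j=w_j-(6j+1)+O(1/j+j^3/N).$$

The error is $O(1/k)$, so for large enough $k$ we must have $w_j=6j+1$. Take $\gamma_0=\gamma/k$. The other end follows by reflection. □

**COROLLARY 13.** *For the uniform prior, the minimum expected message length, in nats, is*

$$\ln(N+1)+\frac12\ln\frac{\pi e}6-\frac{121}{1080}\,\frac{\ln N}N+O\Big(\frac1N\Big).$$

*Proof.* The first and last $N^{1/3}$ parts cost $O(1)$, by Lemma 10. By Lemma 8, (14) and (16), the others cost $\ell/216+O(1)$. By (5) and (6), the expected length is

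$$\ln(N+1)+\kappa+\frac{F(0)-7\ell/60+O(1)}{N+1}.$$

Finally, $7/60-1/216=121/1080$. □

The limiting partition is not peculiar to the uniform prior.

**THEOREM 14.** *Let the prior density $h$ be positive and twice continuously differentiable on $[0,1]$, and fix $k$. For all sufficiently large $N$, every SMML partition begins with $O_0,\ldots,O_k$. For each $j\le k$, $N$ times the estimate attached to $O_j$ tends to $j(3j+1)$.*

*Proof.* Put $\rho(x)=r(x)/r(0)$, so that $\rho\asymp1$. Integration by parts gives

$$(N+1)\big(r(x+1)-r(x)\big)=\int_0^1h'(p)\binom{N+1}{x+1}p^{x+1}(1-p)^{N-x}\,dp.$$

From this and one repetition, $\rho$ has first differences $O(N^{-1})$ and second differences $O(N^{-2})$.

Let $Y\subseteq0..\lfloor N/2\rfloor$ be $\{0\}$ or have $w\asymp\sigma$. Let $\bar\rho$ be the average of $\rho$ on $Y$, and put $\chi(x)=-\ln(wf(x|\mu/N))$. Divide the contribution of $Y$ by $r(0)$, and discard terms whose sum does not depend on the partition. What remains is

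$$\sum_{x\in Y}\rho(x)\chi(x)+\sum_{x\in Y}\rho(x)\ln\frac{\rho(x)}{\bar\rho}-w\bar\rho\,\mathrm{KL}(m,\mu).$$

The last two terms are $O(w^3/N^2)=O(w/N)$, since $\rho-\bar\rho\ll w/N$ and $m-\mu\ll w^2/N$.

By Stirling's formula, on $Y$ we have $\chi=O(1)$ and $\chi(\mu+y)-\chi(\mu-y)\ll1/w$. Also $\rho(x)-\bar\rho$ is a multiple $O(1/N)$ of $x-\mu$, up to an error $O(w^2/N^2)$. So the first term is $\bar\rho\sum\chi(x)+O(w/N)$. By (5) and (6), the whole expression is

$$\bar\rho\,c_N(Y)+\sum_{x\in Y}\rho(x)n(x)+O(w/N).\tag{19}$$

Let $\Pi$ be an SMML partition for $h$. Lemma 2 applies to it, so it has a cut $t\asymp N^{4/5}$. Take the head and tail of an SMML partition for the uniform prior, and join each to $t$ by Lemma 9. By (15), the resulting partition $\Pi^*$ has cost $F(0)+o(1)$.

Below $t$ we have $\bar\rho=1+O(N^{-1/5})$, and the errors in (19) sum to $O(N^{-1/5})$. For both $\Pi$ and $\Pi^*$ the negative costs sum to $O(1)$, by (7), and the portion of $\Pi^*$ below $t$ costs $O(\ell)$. Since $\Pi$ is optimal for $h$, its portion below $t$ therefore costs at most $o(1)$ more than that of $\Pi^*$.

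Apply Lemma 11 to the partition that follows $\Pi$ below $t$ and $\Pi^*$ above it. This gives the parts. The estimates converge because $\rho\to1$ on each fixed interval. □

## 6. THE NUMBER OF PARTS

We return to the uniform prior and $a_0=0$. To count the parts we must control the region $j\asymp N^{1/3}$, where the octagonal pattern has broken down but the rounding errors are not yet uniform.

**LEMMA 15.** *For all large $N$, the last cut of the head of an SMML partition has $\tau=J-\frac13+\Theta/6+o(1)$, where $|\Theta|<0.74$. Also $Y_j\neq O_j$ for $j=\lfloor0.4N^{1/3}\rfloor$.*

*Proof.* Put $K=\lfloor N^{1/4}\rfloor$ and $s_1=\ln J$. For $\ln K\le s\le s_1$, let $\delta(s)$, $\lambda(s)$ and $\varepsilon(s)$ denote the values at the index $j=\lfloor e^s\rfloor$. Define

$$\omega(s)=\frac{36e^{3s}}N,\qquad\theta(s)=\int_{\ln K}^s\delta,\qquad\psi=\frac\omega3-\theta,\qquad\Theta=\theta(s_1).$$

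Thus $\omega'=3\omega$ and $\psi'=\omega-\delta$. In this proof, $\approx$ denotes equality up to $O(N^{-1/5})$, and $\|x\|$ is the distance from $x$ to the nearest integer.

By Theorem 12, the cut before $Y_K$ has $\tau\approx K-\frac13$. By (12), $\sigma_j=6j+O(\ell^6)$, and the cut before $Y_j$ has $\tau\approx j-\frac13+\theta/6$. This gives the stated formula. Since $\sigma\approx6\tau-12\tau^3/N$ in this range, it also gives $\sigma_j\approx6j+1-\psi$. Hence

$$\delta\approx\psi\pmod1.\tag{20}$$

This holds for any partition with bounded deviations that begins with $O_0,\ldots,O_{K-1}$. The interval $O_j$ itself has $\delta\approx\omega/4$.

We will use one inequality three times. Let $\Phi$ have period $1$ and mean $0$, with $|\Phi|\le B$, and let a primitive of $\Phi$ have oscillation $A$. If $y$ is Lipschitz and $|y'-\omega|\le b$ on $[s,s_1]$, then

$$\Big|\int_s^{s_1}\Phi(y)\Big|\le\frac{A+bB/3}{\omega(s)}.\tag{21}$$

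To see this, write $\Phi(y)=\Phi(y)y'/\omega+\Phi(y)(\omega-y')/\omega$, and apply the second mean value theorem to the first term.

Let $s_0$ be the point where $\omega=3/2$. Note that $s_1-s_0\ll\ln\ell$. We bound $\int\delta$ on each side of $s_0$.

*Beyond $s_0$.* By (13), $\lambda(s)\approx\lambda_J+\int_s^{s_1}\varepsilon$, and $\lambda_J\ll1/\ell$ by (14) and (16). Put $y=\psi-\lambda_J-\int_s^{s_1}\varepsilon$. Then $y'=\omega-\lambda(s)$, and $\varepsilon\approx y$ modulo $1$.

Work down from $s_1$ for as long as $s\ge s_0$ and $|\lambda(s)|\le\frac14$. Here $y'\ge5/4$, and $y$ varies by $O(\ell^6)$. Outside a set of measure $O(\ell^6N^{-1/5})$, therefore, $\varepsilon\approx\Phi(y)$, where $\Phi(y)$ is the residue of $y$ in $[-\frac12,\frac12)$.

Apply (21) with $A=\frac18$, $B=\frac12$ and $b=\sup_{[s,s_1]}|\lambda|$. It gives $b\le(\frac18+\frac b6)/\omega(s)+O(1/\ell)$. As $\omega\ge3/2$, we obtain

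$$|\lambda(s)|\le\frac1{7\omega(s)}+O(1/\ell).\tag{22}$$

This is less than $0.1$, and $\lambda(s)$ moves in steps of $o(1)$. So (22) holds all the way down to $s_0$. Consequently $|\delta|\le0.6$ on $[s_0,s_1]$, and

$$\Big|\int_{s_0}^{s_1}\delta\Big|\le\int_{s_0}^{s_1}|\lambda(s)|\,ds+|\lambda(s_0)|+o(1)\le\frac8{63}+o(1).\tag{23}$$

At $j=\lfloor0.4N^{1/3}\rfloor$ we have $\omega\to2.304$. There (22) gives $|\delta_j|<0.57$, whereas the deviation of $O_j$ tends to $0.576$. This proves the last claim of the lemma.

*Before $s_0$.* The parts with $K\le j<J$ cost $\frac16\int\delta^2+o(1)$. Compare the head with one that uses octagonal parts up to $s_0$, and thereafter parts with $|\delta|\le\frac12+O(1/\sigma)$. By (17), our head costs at most $o(1)$ more than this competitor.

Use (20) and (21) with $\Phi(x)=\|x\|^2-\frac1{12}$, for which $A=1/(18\sqrt3)$ and $B=\frac16$. For the competitor we may take $b=\frac12+o(1)$, and we get

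$$\int_{\ln K}^{s_0}\delta^2=\frac{(3/2)^2}{96}+o(1)<0.02344,\qquad\int_{s_0}^{s_1}\big(\delta^2-\tfrac1{12}\big)<0.03991.$$

For the SMML partition, $\delta^2\ge\|\psi\|^2-O(N^{-1/5})$ and $b=0.6$, so

$$\int_{s_0}^{s_1}\big(\delta^2-\tfrac1{12}\big)>-0.04361.$$

It follows that the SMML partition has $Q=\int_{\ln K}^{s_0}\delta^2<0.107$.

By (20), $\|\theta\|\le|\delta|+\omega/3+O(N^{-1/5})$. Also $\theta'=\delta$ and $\int_{\ln K}^{s_0}(\omega/3)^2\le1/24$. Therefore

$$\int_0^{|\theta(s_0)|}\|x\|\,dx\le\int_{\ln K}^{s_0}\|\theta\|\,|\delta|\le Q+\sqrt{Q/24}+o(1)<0.174.$$

But $\int_0^{0.612}\|x\|\,dx>0.174$, so $|\theta(s_0)|<0.612$. Adding (23) gives $|\Theta|<0.74$. □

**THEOREM 16.** *For the uniform prior and all sufficiently large $N$, the number $\nu$ of parts of any SMML partition satisfies*

$$\Big|\nu-\pi\sqrt{N/12}-\frac23\Big|<\frac34.$$

*Moreover, every SMML partition for $N+1$ trials has at least $\nu$ parts.*

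*Proof.* Apply Lemma 15 to the partition and its mirror image, obtaining $\Theta_1$ and $\Theta_2$. The middle has $\nu-2J$ parts, so (15) and (16) give

$$\nu=T+\frac23-\frac{\Theta_1+\Theta_2}6-\frac{\lambda\ell}{18}+o(1),\qquad\Big|\frac{\lambda\ell}{18}\Big|\le\frac12+o(1).\tag{24}$$

Since $\frac12+0.74/3<\frac34$, the first claim follows.

Now write $F_N$ for $F(0)$ with $N$ trials. We show that the multiplier governs the response to one more, or one fewer, trial:

$$F_{N\pm1}\le F_N\pm\frac{\pi\lambda}{\sqrt{12N}}+O(N^{-5/8}).\tag{25}$$

By Lemma 8, some part $Y_i$ within $O(N^{3/8})$ parts of the centre has $\varepsilon_i=\mp\frac12+O(N^{-1/8})$. Change its size by $\pm1$ and keep all other sizes, to obtain a partition of $0..N\pm1$.

By (9), changing $N$ affects the cost of $Y_i$ by only $O(1/N)$. By (10) and (14), its cost therefore changes by

$$\pm\frac{2\lambda}{\sqrt{3N}}+O(N^{-5/8}).$$

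Each part to its left stays in place. Differentiating (9) with respect to $N$ shows that the cost of such a part changes by

$$\mp\frac{w_j(w_j^2-\sigma_j^2)}{24(N-\mu_j)^2}+O\Big(\frac{w_j}{N^2}\Big)=\mp\frac{\delta_j\sigma_j^2}{12(N-\mu_j)^2}+O\Big(\frac{w_j}{N^2}\Big).$$

The errors sum to $O(1/N)$, as do the terms with $\sigma_j<N^{1/3}$. In the other terms, Lemma 8 and (14) let us replace $\delta_j$ by $\lambda$, with total error $\ll\sum\eta_j\sigma_j^2/N^2\ll N^{-5/8}$. The change on the left is thus

$$\mp\lambda\int_0^{N/2}\frac{\sigma(x)\,dx}{12(N-x)^2}+O(N^{-5/8})=\mp\frac{(2-\pi/2)\lambda}{\sqrt{12N}}+O(N^{-5/8}).$$

The parts to the right of $Y_i$ keep their distances from the right end, so by symmetry they give the same amount. Adding the three changes proves (25).

Take any SMML partition for $N+1$ trials, with multiplier $\lambda'$ and $\nu'$ parts. Add the upper case of (25) for $N$ to the lower case for $N+1$. This gives $\lambda'\le\lambda+O(N^{-1/8})$. By (24),

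$$\nu-\nu'\le\frac{4\times0.74}6+\frac{(\lambda'-\lambda)\ell}{18}+o(1)\le\frac12+o(1).$$

As $\nu-\nu'$ is an integer, $\nu\le\nu'$ for large $N$. □

The list $7,14,23,109,135,\ldots$ of [4] is therefore finite, however ties between SMML partitions are broken. The estimate of about $\sqrt N$ parts given there is also sharpened: the constant is $\pi/\sqrt{12}=0.9068\ldots$.

## 7. CONCLUSIONS

For positive, twice continuously differentiable priors, the binomial SMML partition converges to the partition at the octagonal numbers. For the uniform prior, the agreement is exact for $\Theta(N^{1/3})$ parts at each end, the number of parts is eventually non-decreasing, and the partition can be computed in linear time.

We have not determined when the asymptotic behaviour begins. The following calculation is only a heuristic. Starting with the sizes $1,6,12,18,\ldots$ costs about $0.02$ more than the octagonal start, and it displaces the later cuts by a sixth of a part. By (15), such a displacement can save up to about $2.5/\ln N$ in the middle. This suggests that rival starts keep recurring until $\ln N$ is of the order of $100$, which would explain why the limit is not apparent from tables. Finding the last $N$ at which the number of parts falls remains open.
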